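# On the Price of Decorrelation in Stochastic Multi-Objective Gradient Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

The stochastic multiple gradient descent algorithm (MGDA) can fail because its composite weights are correlated with the gradients they combine. A standard remedy is to average the weights exponentially. We ask whether this remedy can itself destroy convergence, and show that it can. First, we give two strongly convex quadratics with i.i.d. additive noise on which vanilla stochastic MGDA converges almost surely, while MGDA with averaged weights almost surely does not. Computing the weights on an independent sample fails as well. For regular schedules with step size $\eta_k$ and momentum $\alpha_k$, averaging converges on all problems if and only if $1-\alpha_k=o(\eta_k)$. Then we determine, up to absolute constants, the worst-case error floor for every constant momentum and every small constant step size. With three or more objectives, averaging changes the floor from quadratic to linear in the noise level. It also creates a positive floor with exact gradients. Finally, we show that proximal smoothing of the weights has neither defect.

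## 1 Introduction

Multi-task models for recommendation, perception and control are trained on several losses whose gradients may conflict. Gradient manipulation methods recombine these gradients at every step. The basic example is MGDA [1, 2, 3], which moves against the shortest vector in their convex hull.

With mini-batch gradients, the MGDA direction is biased [4]. Zhou et al. [5] showed that it can even increase every objective in expectation, and traced the failure to the correlation between the weights and the sampled gradients. Their correlation-reduced method, CR-MGDA, replaces the weights by an exponential moving average. The same mechanism is used in later work [6].

The available guarantees for Pareto criticality apply when the averaged weights move much more slowly than the model, so that the method is locally a fixed scalarization. At zero momentum, it is vanilla MGDA. One would expect the intermediate settings to interpolate, with less correlation giving a smaller error. This raises the question studied here: *can reducing the correlation break a run that would otherwise have converged, and by how much?* We make the following contributions.

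We construct a strongly convex problem on which the correlation is what makes MGDA converge. Averaging the weights, or decorrelating them completely, keeps the iterates away from the Pareto set for a positive fraction of the time. This yields an exact threshold on the averaging rate.

We then determine the worst-case floor of the squared Pareto residual. With noise level $\sigma$, gradient bound $H$, smoothness $L$ and $\theta=\eta L\alpha/(1-\alpha)$, its order is

$$
\sigma^2+\alpha H\sigma+\theta^2H^2\quad(\theta\le1),\qquad\qquad H^2/\theta+\eta L\sigma^2\quad(\theta\ge1).
$$

As the momentum grows, the floor therefore rises from $\sigma^2$ to the trivial order $H^2$ before it starts to fall. The upper bounds at $\alpha=0$ and for $\theta\ge1$ are due to [7] and [5], respectively. To our knowledge, the intermediate upper bound and the matching lower bounds for $\alpha>0$ are new.

Finally, we show that a proximal penalty on the weights retains the $O(\sigma^2)$ floor at every smoothing strength.

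## 2 Preliminaries

This section fixes the setting and recalls the methods and their known guarantees.

### 2.1 Basic Concepts

We minimize $F=(f^1,\dots,f^m)$ over $\mathbb R^d$. Let $S_m$ be the probability simplex, and let $J(x)$ be the $d\times m$ matrix with columns $\nabla f^i(x)$.

**Definition 1 (Pareto residual).** *Let $\rho(x)=\min_{\lambda\in S_m}\|J(x)\lambda\|$. A point is Pareto critical if $\rho(x)=0$.*

For strongly convex objectives, Pareto criticality and Pareto optimality coincide. At iteration $k$ we observe $G_k=J_k+\Xi_k$, where $J_k=J(x_k)$. We write $\rho_k=\rho(x_k)$, $N_k$ for the largest column norm of $\Xi_k$, and $\mathbb E_k$ for expectation given the history before $G_k$ is drawn.

**Assumption 1.** *Each $\nabla f^i$ is $L$-Lipschitz. Along the run, $\|\nabla f^i(x_k)\|\le H$ and $|f^i(x_k)-f^i(x_1)|\le H^2/L$.*

**Assumption 2.** *$\mathbb E_k\Xi_k=0$ and $\mathbb E_kN_k^2\le\sigma^2\le H^2$.*

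Bounds along the run are also what the analysis in [5] requires. Any bound on the function values can be put in the above form by enlarging $H$.

### 2.2 MGDA and Its Decorrelated Variants

**CR-MGDA** [5] uses step sizes $\eta_k>0$ and momenta $\alpha_k\in[0,1)$, which we take to be deterministic. Put $\beta_k=1-\alpha_k$. Starting from uniform weights $\lambda_0$, it iterates

$$
\hat\lambda_k\in\arg\min_{\lambda\in S_m}\|G_k\lambda\|,\qquad
\lambda_k=\alpha_k\lambda_{k-1}+\beta_k\hat\lambda_k,\qquad
x_{k+1}=x_k-\eta_kG_k\lambda_k .
$$

**Vanilla MGDA** is the case $\alpha_k=0$.

**Held-out MGDA** takes $\lambda_k$ to be the min-norm weights of an independent copy of $G_k$. This removes the correlation entirely.

**Convergence analysis.** Chen [7] proved that the averaged squared residual of vanilla MGDA is asymptotically $O(\sigma^2)$. For CR-MGDA, [5, Theorem 3] gives a bound containing the weight movement divided by the step size. That bound is useful when $\beta_k\ll\eta_k$. Other methods average the gradients [7, 8] or take stochastic gradient steps on the weights [9, 10]. Our negative results do not concern those methods.

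## 3 General Framework for Weight Averaging

In this section we separate the two effects of averaging. Write

$$
u_k=G_k\lambda_k,\qquad v_k=G_k\hat\lambda_k,\qquad r_k=J_k\lambda_{k-1},\qquad \tau_k=\eta_k\alpha_k/\beta_k .
$$

Here $u_k$ is the applied update and $v_k$ is the vanilla update. The quantity $\tau_k$ is the delay of the moving average, measured in accumulated step size.

**Lemma 1.** *For every $\lambda\in S_m$,*

$$
\langle J_k\lambda,v_k\rangle\ge\tfrac12\|v_k\|^2-\tfrac12N_k^2. \tag{1}
$$

*Moreover,*

$$
\eta_ku_k=\eta_kv_k-\eta_k\alpha_k\,\Xi_k(\hat\lambda_k-\lambda_{k-1})-\tau_kJ_k(\lambda_k-\lambda_{k-1}). \tag{2}
$$

By (1), the vanilla direction can harm an objective only at second order in the noise. The middle term of (2) has conditional mean $-\eta_k\alpha_k\mathbb E_k[\Xi_k\hat\lambda_k]$, which is the correlation that averaging removes. This term is of *first* order in the noise, and no inequality like (1) protects it. The last term of (2) is a lag, which persists with exact gradients.

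For constant parameters, we set $\theta=L\tau=\eta L\alpha/(1-\alpha)$ and measure the combined effect as follows.

**Definition 2 (Error floor).** *Given $L,H,\sigma$, let $\mathcal R(\eta,\alpha)$ be the supremum of*

$$
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E\rho_k^2
$$

*over all $m$, all $d$, and all runs of CR-MGDA that satisfy Assumptions 1 and 2.*

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

## 4 The Non-convergence of Correlation-Reduced MGDA

We now show that decorrelation can turn a convergent run into a non-convergent one.

**An illustrative example.** For parameters $\ell,\delta>0$, consider on $\mathbb R^2$

$$
f^{1,2}(x)=\tfrac12x^\top Ax\pm\langle e_1,x\rangle,\qquad A=\ell A_0,\qquad A_0=\begin{pmatrix}3&2\\2&3\end{pmatrix}. \tag{3}
$$

The sampled gradients are $Ax_k\pm D_k$. The vectors $D_k$ are i.i.d. and equal $(0,\delta)$ or $(2,-\delta)$ with probability $1/2$ each. Since $\mathbb ED_k=e_1$, the gradients are unbiased. The origin minimizes $f^1+f^2$ and is Pareto optimal.

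Put $s=Ax$. Near the Pareto set, the expected updates are

$$
\text{vanilla: }\Big(I-\mathbb E\frac{DD^\top}{\|D\|^2}\Big)s,
\qquad
\text{held-out: }\Big(I-\mathbb E[D]\;\mathbb E\frac{D^\top}{\|D\|^2}\Big)s .
$$

The first matrix is an average of orthogonal projections and is positive definite. The second has an off-diagonal entry of order $1/\delta$. Weights chosen to cancel a small vertical component in one sample cause a large horizontal step when applied to the other. Together with the Hessian, this makes the origin repelling.

Write $\Gamma_n=\sum_{k\le n}\eta_k$.

**Theorem 1.** *Suppose that $\Gamma_n\to\infty$, $\alpha_k\to\alpha\in(0,1]$, $\sup_k\eta_k/\beta_k<\infty$ and $\sum_k|\tau_{k+1}-\tau_k|<\infty$. Take $\delta=\alpha/8$ and $\ell$ sufficiently small in (3). There is $c>0$, depending only on $\alpha$, such that for every $x_1\ne0$:*

*(a) Vanilla MGDA with steps $\eta_k$ converges almost surely to the Pareto optimal point $0$.*

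*(b) CR-MGDA satisfies, almost surely,*

$$
\liminf_{n\to\infty}\frac1{\Gamma_n}\sum_{k=1}^n\eta_k\mathbf 1\{\rho_k>\delta\}\ge c .
$$

*For any bounded steps with $\Gamma_n\to\infty$, the same conclusions hold with $\delta=1/8$ and held-out MGDA in place of CR-MGDA.*

The proof is in Appendix B. The theorem covers every fixed $\alpha\in(0,1)$ with nonincreasing, nonsummable steps. It also covers schedules with $\alpha_k\to1$, for which the correlation tends to zero. Its condition on $\eta_k/\beta_k$ is sharp.

**Corollary 1 (Threshold).** *Let $\eta_k$ decrease to $0$ with $\Gamma_n\to\infty$. Let $\alpha_k\to\alpha\in(0,1]$, and let $\eta_k/\beta_k$ be monotone. Then $\Gamma_n^{-1}\sum_{k\le n}\eta_k\mathbb E\rho_k^2\to0$ for every run of CR-MGDA that satisfies Assumptions 1 and 2 with some constants if and only if*

$$
1-\alpha_k=o(\eta_k).
$$

**Comparison with existing convergence results.** Theorem 1 is consistent with [5]. The schedule in [5, Corollary 1] takes $1-\alpha_k$ to be the smaller of $\eta_k/\eta_1$ and a second quantity, which restricts the weight movement to $o(\eta_k)$. The first quantity already makes the correlation vanish. Theorem 1 shows that the second cannot be dropped, even for strongly convex quadratics.

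The convex analysis in [6] uses $1-\alpha_k=\eta_k=k^{-1/2}$ and bounds the average of $\lambda_k^\top(F(x_k)-F(x_*))$ for a fixed point $x_*$. This quantity can be negative. Theorem 1 shows that, when the weights are recomputed at every step, this schedule need not approach the Pareto set.

## 5 The Error Floor of Correlation-Reduced MGDA

This section quantifies the damage. We give the upper bounds first, and then show that each of their terms is attained.

**Convergence analysis.** The first bound requires neither slowly moving weights nor any continuity of the min-norm solution.

**Theorem 2 (Fast averaging).** *Under Assumptions 1 and 2, with constant $\eta\le1/(16L)$ and $\alpha\in[0,1)$,*

$$
\frac1n\sum_{k=1}^n\mathbb E\rho_k^2\lesssim\frac{H^2}{\eta Ln}+\sigma^2+\alpha H\sigma+\theta^2H^2 .
$$

*If $m=2$, the term $\alpha H\sigma$ can be omitted.*

The second bound is a form of [5, Theorem 3]. We include a short proof in our normalization.

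**Lemma 2 (Slow averaging).** *Under Assumptions 1 and 2, if $\eta_k\le1/(16L)$, then*

$$
\sum_{k=1}^n\eta_k\mathbb E\rho_k^2\le\frac{2H^2}L+3L\sigma^2\sum_{k=1}^n\eta_k^2+\frac{6H^2}{L}\sum_{k=1}^n\beta_k .
$$

Together these bounds are tight.

**Theorem 3 (Error floor).** *For all $0<\eta\le1/(16L)$, $0\le\alpha<1$ and $0\le\sigma\le H$,*

$$
\mathcal R(\eta,\alpha)\asymp
\begin{cases}
\sigma^2+\alpha H\sigma+\theta^2H^2,&\theta\le1,\\[2pt]
H^2/\theta+\eta L\sigma^2,&\theta\ge1.
\end{cases}
$$

*The lower bounds hold with $m=3$ and $d\le3$.*

***Remark.*** Vanilla MGDA has $\mathcal R(\eta,0)\asymp\sigma^2$. Averaging improves on this order only when $1-\alpha\ll\eta L\sigma^2/H^2$. To guarantee a residual $\epsilon$, vanilla MGDA tolerates noise of order $\epsilon$. CR-MGDA with $\theta\le1$ also needs $\sigma\lesssim\epsilon^2/(\alpha H)$.

The two main lower bounds correspond to the two extra terms in (2). Both assume $\eta\le1/(16L)$.

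**The cost of removing the correlation.** When two objectives have the same true gradient, MGDA chooses between them according to their noise. It then adjusts the other weights to cancel the selected noise. Averaging keeps this adjustment but applies it to fresh noise. The result is a drift of order $\alpha\sigma$, which trades one objective against another at rate $\alpha H\sigma$.

**Proposition 1.** *If $\theta\le1$, there are three convex quadratics on $\mathbb R^3$ and bounded noise, satisfying Assumptions 1 and 2, on which the floor of CR-MGDA is $\gtrsim\alpha H\sigma$. The run starts at a Pareto optimal point, which vanilla MGDA never leaves.*

The noise in this instance has a sign that is occasionally switched according to the past. The only purpose of the switching is to keep the individual losses bounded. Without it, the noise is i.i.d. and additive, the same lower bound holds, and the gradients and the average loss remain bounded. These are the only boundedness properties used in Theorem 2.

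**The cost of the lag.** With exact gradients, the min-norm weights can rotate as the iterate advances. The averaged weights then trail them by a fixed angle, and this lag can sustain the motion indefinitely.

**Proposition 2.** *For every $\theta>0$, there are three bounded smooth objectives on $\mathbb R^3$, satisfying Assumption 1, and a starting point from which CR-MGDA with exact gradients has*

$$
\rho_k^2\gtrsim H^2\min\{\theta^2,1/\theta\}\qquad\text{for every }k.
$$

Thus every positive momentum forfeits the constant-step convergence guarantee of deterministic MGDA.

## 6 Smoothing the Weights without Averaging

The weights can be stabilized without these costs. For $\kappa\ge0$, replace the averaging step by

$$
\lambda_k\in\arg\min_{\lambda\in S_m}\ \|G_k\lambda\|^2+\kappa\|\lambda-\lambda_{k-1}\|^2 . \tag{4}
$$

Regularized min-norm subproblems appear in [11], and the argument below is an implicit version of the telescoping used in [9, 10]. We record it as a contrast to Theorem 3.

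**Proposition 3.** *Under Assumptions 1 and 2, with constant $\eta\le1/(16L)$, rule (4) satisfies, for every $\kappa\ge0$,*

$$
\frac1n\sum_{k=1}^n\mathbb E\rho_k^2\le\frac{8H^2}{\eta Ln}+6\sigma^2 .
$$

Like averaging, rule (4) stores only the previous weights and interpolates between MGDA and fixed scalarization. Its weights, however, satisfy an optimality condition for the very sample to which they are applied.

## 7 Conclusions

Vanishing correlation between weights and gradients does not ensure convergence, and on some problems the correlation is what stabilizes MGDA. For weight averaging, we obtained the exact threshold $1-\alpha_k=o(\eta_k)$ and the order of the worst-case floor at every momentum. Intermediate momenta are worse than either extreme.

**Limitations.** This is a worst-case study without experiments, and it does not cover PCGrad or CAGrad. Proposition 1 is not proved for Gaussian noise or for large mini-batch averages from a fixed distribution. Proposition 2 exhibits an exact trajectory, which we do not claim is attracting.

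# Supplementary Materials

Appendix A proves Lemma 1, and Appendix B proves Theorem 1. Appendix C contains the upper bounds and Corollary 1. Appendix D contains the lower bounds and completes Theorem 3. We use two classical devices: a logarithmic Lyapunov function for instability [12], and summation by parts to eliminate a fast variable [13].

## A Proof of Lemma 1

Since $v_k$ is the projection of $0$ onto $G_kS_m$, we have $\langle G_k\lambda,v_k\rangle\ge\|v_k\|^2$. Hence $\langle J_k\lambda,v_k\rangle\ge\|v_k\|^2-N_k\|v_k\|$, which implies (1).

For (2), write $u_k=v_k-\alpha_kG_k(\hat\lambda_k-\lambda_{k-1})$ and split $G_k=J_k+\Xi_k$. In the $J_k$ part, substitute $\hat\lambda_k-\lambda_{k-1}=(\lambda_k-\lambda_{k-1})/\beta_k$. ∎

## B Missing Proofs for the Non-convergence

Let $T=\sup_k\eta_k/\beta_k$, so that $\eta_k,\tau_k\le T$. Assume $\ell\le\delta/(70T)$. In this appendix, $C$ denotes constants that depend only on $\alpha$.

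Put $s_k=Ax_k$ and $t_k=\lambda_k^1-\lambda_k^2$, so that $t_0=0$. Then

$$
u_k=s_k+t_kD_k,\qquad s_{k+1}=s_k-\eta_k\ell A_0u_k,\qquad
\hat t_k=\operatorname{clip}_{[-1,1]}\Big(-\frac{\langle s_k,D_k\rangle}{\|D_k\|^2}\Big).
$$

The eigenvalues of $A_0$ are $1$ and $5$, and $\delta\le\|D_k\|\le3$. Hence $\|s_{k+1}\|\le(1-\eta_k\ell)\|s_k\|+15\eta_k\ell$, and so $\|s_k\|\le\max\{\|s_1\|,15\}$. In particular, the run satisfies Assumptions 1 and 2 with suitable constants.

With $q=4+\delta^2$, direct calculation gives

$$
P:=\mathbb E\frac{DD^\top}{\|D\|^2}=\frac1q\begin{pmatrix}2&-\delta\\-\delta&q-2\end{pmatrix},
\qquad
b:=\mathbb E\frac{D}{\|D\|^2}=\frac1q\binom{1}{2/\delta}.
$$

### B.1 Proof of Theorem 1(a)

Let $\bar f(x)=\frac12x^\top Ax$. Its gradient $s_k$ is the midpoint of the two sampled gradients, so $\langle s_k,v_k\rangle\ge\|v_k\|^2$. Since $5\eta_k\ell\le1$,

$$
\bar f(x_{k+1})\le\bar f(x_k)-\tfrac12\eta_k\|v_k\|^2 .
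$$

The distance from $0$ to a segment is at least the distance to the line containing it. Therefore $\mathbb E_k\|v_k\|^2\ge s_k^\top(I-P)s_k$. The two values of $D$ are not parallel, so $I-P\succ0$. Also, $\|s_k\|^2\ge2\ell\bar f(x_k)$. It follows that

$$
\mathbb E\bar f(x_{k+1})\le(1-c'\ell\eta_k)\,\mathbb E\bar f(x_k)
$$

for some $c'>0$. The sequence $\bar f(x_k)$ is nonnegative and nonincreasing, and its mean tends to $0$. Hence $x_k\to0$ almost surely. ∎

### B.2 Proof of Theorem 1(b)

**Step 1: the weights are controlled by the state.** We claim that $s_k\ne0$ and $|t_{k-1}|\le2\|s_k\|/\delta$ for all $k$. This holds at $k=1$. Suppose it holds at $k$. Since $|\hat t_k|\le\|s_k\|/\delta$,

$$
|t_k|\le\frac2\delta\Big(1-\frac{\beta_k}2\Big)\|s_k\|,
\qquad
\|s_{k+1}-s_k\|\le\frac{35\eta_k\ell}{\delta}\|s_k\|\le\frac{\beta_k}2\|s_k\|. \tag{5}
$$

The second estimate uses $\|u_k\|\le7\|s_k\|/\delta$. It gives $\|s_{k+1}\|\ge(1-\beta_k/2)\|s_k\|$, which proves the claim at $k+1$.

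**Step 2: the mean update near the Pareto set is repelling.** Equation (2) becomes

$$
\eta_ku_k=\eta_k\bar u_k-\tau_k(t_k-t_{k-1})e_1,
$$

where

$$
\bar u_k=s_k+\hat t_k(\beta_kD_k+\alpha_ke_1)+\alpha_kt_{k-1}(D_k-e_1).
$$

By Step 1, $\|\bar u_k\|\le C\|s_k\|$.

The residual $\rho_k$ is the distance from $s_k$ to the segment $[-e_1,e_1]$. If $\rho_k\le\delta$, then $|\langle s_k,e_2\rangle|\le\delta$ and $\|s_k\|\le2$. The clipping is then inactive for both values of $D_k$, and

$$
\mathbb E_k\bar u_k=M(\alpha_k)s_k,\qquad M(a):=I-(1-a)P-ae_1b^\top .
$$

With $\beta=1-\alpha$ and $\delta=\alpha/8$,

$$
M:=M(\alpha)=\begin{pmatrix}1-(2\beta+\alpha)/q&(\beta\delta-16)/q\\ \beta\delta/q&1-\beta(1-2/q)\end{pmatrix}.
$$

The diagonal entries lie in $(0,1]$, while $M_{12}\le-3.9$ and $0\le M_{21}\le1/32$. Hence $\det(A_0M)>0$, and

$$
\operatorname{tr}(A_0M)=3(M_{11}+M_{22})+2(M_{12}+M_{21})<0 .
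$$

Both eigenvalues of $A_0M$ therefore have negative real part. By Lyapunov's theorem, there is $Q\succ0$ with $QA_0M+(A_0M)^\top Q=-2I$.

Define $W(s)=\frac12\log(s^\top Qs)$, $\phi_k=A_0\nabla W(s_k)$ and $\gamma=1/\|Q\|$. Then

$$
-\langle\phi_k,Ms_k\rangle=\frac{\|s_k\|^2}{s_k^\top Qs_k}\ge\gamma .
$$

Since $\|\nabla W(s)\|\le C/\|s\|$, we always have $|\langle\phi_k,\bar u_k\rangle|\le C$. Consequently

$$
-\mathbb E_k\langle\phi_k,\bar u_k\rangle\ge\gamma-C|\alpha_k-\alpha|-C\,\mathbf 1\{\rho_k>\delta\}. \tag{6}
$$

**Step 3: summation.** Let $\psi_k=\langle\phi_k,e_1\rangle$. Taylor's theorem, (5) and $\|\nabla^2W(s)\|\le C/\|s\|^2$ give

$$
\frac{W(s_{k+1})-W(s_k)}\ell\ge-\eta_k\langle\phi_k,\bar u_k\rangle+\tau_k\psi_k(t_k-t_{k-1})-CT\ell\eta_k . \tag{7}
$$

The same estimates give $|t_k\psi_k|+|t_k\psi_{k+1}|\le C$ and $|t_k|\,|\psi_{k+1}-\psi_k|\le C\ell\eta_k$. Summation by parts therefore yields

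$$
\begin{aligned}
\Big|\sum_{k\le n}\tau_k\psi_k(t_k-t_{k-1})\Big|
&=\Big|\tau_n\psi_nt_n-\sum_{k<n}t_k(\tau_{k+1}\psi_{k+1}-\tau_k\psi_k)\Big|\\
&\le CT+C\sum_k|\tau_{k+1}-\tau_k|+CT\ell\,\Gamma_n .
\end{aligned}
$$

The martingale differences $\eta_k\langle\phi_k,\bar u_k-\mathbb E_k\bar u_k\rangle$ are bounded by $C\eta_k$. Moreover, $\sum_k\eta_k^2/\Gamma_k^2\le T\sum_k\eta_k/\Gamma_k^2<\infty$. By martingale convergence and Kronecker's lemma, their partial sums are $o(\Gamma_n)$ almost surely.

Summing (7) and using (6), we obtain almost surely

$$
\frac{W(s_{n+1})-W(s_1)}\ell\ge(\gamma-CT\ell)\Gamma_n-C\sum_{k\le n}\eta_k\mathbf 1\{\rho_k>\delta\}-o(\Gamma_n).
$$

The left side is bounded above because $s_n$ is bounded. Choose $\ell$ so that $CT\ell\le\gamma/2$, and divide by $\Gamma_n$. This proves (b) with $c=\gamma/(2C)$.

**Held-out weights.** Take $T=\sup_k\eta_k$ and $\alpha=1$. Here $|t_k|\le\|s_k\|/\delta$ holds directly, so $\|s_{k+1}-s_k\|\le35\eta_k\ell\|s_k\|/\delta\le\|s_k\|/2$. By independence, $\mathbb E_ku_k=M(1)s_k$ whenever $\rho_k\le\delta$. Steps 2 and 3 now apply with $\bar u_k=u_k$ and $\tau_k=0$. ∎

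## C Missing Proofs for the Upper Bounds

### C.1 Proof of Theorem 2

Since $\rho_k\le H$, we may assume $\theta\le1/2$. Let $\bar f=\lambda_0^\top F$ be the average loss, and put

$$
\bar g_k=J_k\lambda_0,\qquad \Phi_k=\bar f(x_k)-\tau\langle\bar g_k,r_k\rangle .
$$

Smoothness and the gradient bound give

$$
|\langle\bar g_k,J_k\lambda_k\rangle-\langle\bar g_{k+1},r_{k+1}\rangle|\le2HL\eta\|u_k\| .
$$

Apply the descent lemma to $\bar f$, substitute (2), and use (1) and the last estimate. This gives

$$
\begin{aligned}
\Phi_{k+1}\le\Phi_k&-\frac\eta2\|v_k\|^2+\frac\eta2N_k^2+\eta\alpha\langle\bar g_k,\Xi_k(\hat\lambda_k-\lambda_{k-1})\rangle\\
&+2\eta\theta H\|u_k\|+\frac{L\eta^2}2\|u_k\|^2 .
\end{aligned}
$$

The term containing $\Xi_k\lambda_{k-1}$ has mean zero. Also, $\Phi_1-\Phi_{n+1}\le H^2/L+2\tau H^2\le2H^2/L$.

For a random sequence $a$, write $[a]=\big(\frac1n\sum_{k\le n}\mathbb E\|a_k\|^2\big)^{1/2}$. Set

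$$
\epsilon_n=\frac{H^2}{\eta Ln},\qquad B=\frac1n\sum_{k\le n}\big|\mathbb E\langle\bar g_k,\Xi_k\hat\lambda_k\rangle\big|\le H\sigma .
$$

Taking expectations and summing, we obtain

$$
[v]^2\le4\epsilon_n+\sigma^2+2\alpha B+4\theta H[u]+\eta L[u]^2. \tag{8}
$$

It remains to compare $[u]$ with $[v]$. From $J_k\lambda_k=\alpha r_k+\beta J_k\hat\lambda_k$,

$$
\|r_{k+1}\|\le\alpha\|r_k\|+\beta(\|v_k\|+N_k)+\eta L\|u_k\| .
$$

Unrolling this recursion and using Minkowski's inequality gives

$$
[r]\le H/\sqrt{\beta n}+[v]+\sigma+\eta L[u]/\beta .
$$

Now $u_k=\beta v_k+\alpha r_k+\alpha\Xi_k\lambda_{k-1}$ and $\alpha^2H^2/(\beta n)\le\theta\epsilon_n$. Hence $[u]\le[v]+2\sigma+\theta[u]+\sqrt{\epsilon_n}$, so

$$
[u]\le2[v]+4\sigma+2\sqrt{\epsilon_n}.
$$

Since $\eta L\le1/16$, the last term of (8) is at most $\frac12[v]^2+O(\sigma^2+\epsilon_n)$. By Young's inequality, the term before it is at most $\frac14[v]^2+O(\theta^2H^2+\sigma^2+\epsilon_n)$. Finally, $\rho_k\le\|v_k\|+N_k$. Therefore

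$$
[\rho]^2\lesssim\epsilon_n+\sigma^2+\alpha B+\theta^2H^2, \tag{9}
$$

which proves the general bound.

For $m=2$, write $J_k\lambda=\bar g_k+ty_k$, where $t=\lambda^1-\lambda^2$ and $y_k$ is half the difference of the true gradients. Let $\lambda^*$, with coordinate $t^*$, attain $\rho_k$. Then $\|\bar g_k\|\le\rho_k+\|y_k\|$. Since $\|v_k\|\le\rho_k+N_k$, we also have

$$
\|y_k\|\,|\hat t_k-t^*|\le\|J_k\hat\lambda_k\|+\rho_k\le2\rho_k+2N_k .
$$

Thus $\|\bar g_k\|\,|\hat t_k-t^*|\le4\rho_k+2N_k$. Because $\mathbb E_k\Xi_k\lambda^*=0$ and $\|\Xi_k(\hat\lambda_k-\lambda^*)\|\le N_k|\hat t_k-t^*|$, it follows that $B\le4\sigma[\rho]+2\sigma^2$. Substituting this into (9) and applying Young's inequality finishes the proof. ∎

### C.2 Proofs of Lemma 2 and Corollary 1

Let $\Psi_k=\lambda_{k-1}^\top(F(x_k)-F(x_1))$, so that $\Psi_1=0$ and $|\Psi_k|\le H^2/L$. Since $\|\lambda_k-\lambda_{k-1}\|_1\le2\beta_k$,

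$$
\Psi_{k+1}\le\Psi_k-\eta_k\langle r_k,u_k\rangle+\tfrac12L\eta_k^2\|u_k\|^2+2\beta_kH^2/L .
$$

We have $\mathbb E_ku_k=r_k+\beta_k\mathbb E_k(v_k-r_k)$, so $\langle r_k,\mathbb E_ku_k\rangle\ge\|r_k\|^2-3\beta_kH^2$. Also, $\|u_k\|\le\|r_k\|+N_k+2\beta_kH$. Using $\eta_kL\le1/16$, we get

$$
\mathbb E_k\Psi_{k+1}\le\Psi_k-\tfrac12\eta_k\|r_k\|^2+\tfrac32L\eta_k^2\sigma^2+3\beta_kH^2/L . \tag{10}
$$

Since $\rho_k\le\|r_k\|$, summing proves Lemma 2.

For Corollary 1, first suppose that $\beta_k=o(\eta_k)$. Inequality (10) holds for all large $k$, and $\sum_{k\le n}(\eta_k^2+\beta_k)=o(\Gamma_n)$. This gives convergence.

Otherwise the monotone sequence $\eta_k/\beta_k$ is bounded. Then $\tau_k=\eta_k/\beta_k-\eta_k$ has bounded variation, so Theorem 1 applies. On problem (3), Fatou's lemma gives $\liminf_n\Gamma_n^{-1}\sum_{k\le n}\eta_k\mathbb E\rho_k^2\ge c\delta^2$. ∎

### C.3 Proof of Proposition 3

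The optimality condition of (4), tested at $\lambda_0$, gives

$$
\begin{aligned}
\langle G_k\lambda_0,u_k\rangle&\ge\|u_k\|^2+\kappa\langle\lambda_k-\lambda_{k-1},\lambda_k-\lambda_0\rangle\\
&\ge\|u_k\|^2+\tfrac\kappa2\big(\|\lambda_k-\lambda_0\|^2-\|\lambda_{k-1}-\lambda_0\|^2\big).
\end{aligned}
$$

Let $V_k=\bar f(x_k)+\frac{\eta\kappa}2\|\lambda_{k-1}-\lambda_0\|^2$. The descent lemma and $|\langle\Xi_k\lambda_0,u_k\rangle|\le\frac12(N_k^2+\|u_k\|^2)$ imply

$$
V_{k+1}\le V_k-\tfrac\eta4\|u_k\|^2+\tfrac\eta2N_k^2 .
$$

Since $V_1-V_{n+1}\le H^2/L$, we have $[u]^2\le4\epsilon_n+2\sigma^2$. The claim follows from $\rho_k\le\|u_k\|+N_k$. ∎

## D Missing Proofs for the Lower Bounds

### D.1 Proof of Proposition 1

We may assume $\alpha,\sigma>0$. Set

$$
h=H/20,\qquad \varsigma=\sigma/40\le h/2,\qquad \ell=L/6,\qquad \varepsilon^2=6\alpha\varsigma/h\le3 .
$$

Then $\ell\tau\le1/6$ and $\eta\ell\varepsilon^2\le1$.

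**The instance.** For $x=(z,y,w)$, put $p=\ell(z-\varepsilon y)$ and

$$
f^1=\frac{p^2}{2\ell}-2hz,\qquad f^2=f^3=\frac{p^2}{2\ell}+hz .
$$

These functions are convex, with smoothness $\ell(1+\varepsilon^2)\le L$. We start at $x_1=0$, which minimizes their average and is therefore Pareto optimal. Every gradient has $y$-component $-\varepsilon p$, so $\rho\ge\varepsilon|p|$.

Divide time into blocks of $K=\lceil42/(\eta\ell\varepsilon^2)\rceil$ steps. At the start of each block, set $\chi=-1$ if $z>0$ and $\chi=1$ otherwise.

At each step, independently draw a uniform index $I\in\{2,3\}$ and a uniform sign $\omega$. Let $I'$ be the other index in $\{2,3\}$. The noise columns are

$$
\xi^1=0,\qquad \xi^I=\chi\varsigma e_1,\qquad \xi^{I'}=-\chi\varsigma e_1+\omega\varsigma e_3 .
$$

They satisfy Assumption 2.

**The dynamics.** With $a=\lambda^2+\lambda^3$,

$$
\|G_k\lambda\|^2=\big(p_k-2h+3ha+\chi\varsigma(\lambda^I-\lambda^{I'})\big)^2+\varepsilon^2p_k^2+\varsigma^2(\lambda^{I'})^2 .
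$$

If $|p_k|\le h/2$, the unique minimizer has

$$
\hat\lambda_k^{I'}=0,\qquad \hat a_k=\frac{2h-p_k}{3h+\chi\varsigma}\in[3/7,\,1],
$$

and $v_k=(0,-\varepsilon p_k,0)$. In particular, vanilla MGDA stays at $0$.

Let $\bar r_k=p_k-2h+3ha_{k-1}$ be the first coordinate of $r_k$. Let $n_k=\chi\varsigma(\lambda_{k-1}^I-\lambda_{k-1}^{I'})$. Then $\mathbb E_kn_k=0$ and $|n_k|\le\varsigma a_{k-1}$. While $|p_k|\le h/2$, CR-MGDA satisfies

$$
\begin{aligned}
z_{k+1}-z_k&=-\eta\alpha(\bar r_k+n_k),\qquad y_{k+1}-y_k=\eta\varepsilon p_k,\\
p_{k+1}&=(1-\eta\ell\varepsilon^2)p_k-\eta\ell\alpha(\bar r_k+n_k),\\
\bar r_{k+1}&=\alpha\bar r_k-\beta\chi\varsigma\hat a_k+p_{k+1}-p_k .
\end{aligned}
$$

We claim that $|p_k|\le h/2$ and $|\bar r_k|\le2\varsigma$ for all $k$. Initially $p_1=\bar r_1=0$. If both bounds hold at $k$, then $\alpha|\bar r_k+n_k|\le3\alpha\varsigma=\varepsilon^2h/2$. This gives $|p_{k+1}|\le h/2$ and $|p_{k+1}-p_k|\le6\eta\ell\alpha\varsigma\le\beta\varsigma$. Hence $|\bar r_{k+1}|\le2\alpha\varsigma+2\beta\varsigma=2\varsigma$, proving the claim.

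Since $\bar r_k=-\chi\varsigma\hat a_k-3h(a_k-a_{k-1})/\beta$ and $z=p/\ell+\varepsilon y$, we have two expressions for the increment of $z$:

$$
z_{k+1}-z_k=\eta\alpha(\chi\varsigma\hat a_k-n_k)+3h\tau(a_k-a_{k-1})=\frac{p_{k+1}-p_k}\ell+\eta\varepsilon^2p_k . \tag{11}
$$

**The residual.** Multiply (11) by $\chi$, sum over a block, and take expectations. Using $3h\tau\le h/(2\ell)$, we obtain

$$
\eta\varepsilon^2\sum_{\text{block}}\mathbb E|p_k|\ge\frac37\eta\alpha\varsigma K-\frac{3h}{2\ell}.
$$

The block average of $\mathbb E|p_k|$ is therefore at least $h/14-h/28=h/28$. By Jensen's inequality, the block average of $\mathbb E\rho_k^2$ is at least $\varepsilon^2h^2/784\asymp\alpha H\sigma$. Everything so far also holds if $\chi\equiv1$.

**Boundedness.** The gradients along the run have norm at most $3h\le H$. By the second expression in (11), $z$ moves by at most $23h/\ell$ within a block. By the first expression and $|n_k|\le\varsigma a_{k-1}$,

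$$
\chi(z_{k+1}-z_k)\ge\tau(\varsigma+3\chi h)(a_k-a_{k-1}).
$$

The right side telescopes. Thus, over any stretch with constant $\chi$, the quantity $\chi z$ falls by at most $4h\tau\le h/\ell$.

A maximal such stretch begins with $|z|\le23h/\ell$, because it is either the first stretch or follows a block in which $z$ crossed zero. Hence $\chi z\ge-24h/\ell$ throughout the stretch. Also, $\chi z\le0$ at the start of every block, so $\chi z\le23h/\ell$. Therefore $|z_k|\le24h/\ell$, and $|f^i(x_k)|\le49h^2/\ell\le H^2/L$. This verifies Assumption 1. ∎

### D.2 Proof of Proposition 2

Identify $\mathbb R^2$ with $\mathbb C$, and let $\omega_1,\omega_2,\omega_3$ be the cube roots of unity. Parametrize the affine hull of $S_3$ by

$$
\lambda^j(t)=\tfrac13+\tfrac19\langle t-1,\omega_j\rangle,\qquad t\in\mathbb C .
$$

Then $\lambda(1)$ is uniform, and $\lambda(t)\in S_3$ whenever $|t-1|\le3$. With $c_j=1+6\omega_j$, we have $\sum_j\lambda^j(t)c_j=t$.

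**The instance.** For a small absolute constant $c_0\le1/2$, put

$$
g=c_0^2\min\{\theta^2,1\},\qquad a=c_0H\min\{1,\theta^{-1/2}\}.
$$

Since $g\beta/\alpha=g\eta L/\theta\le1$, there is $\varphi\in(0,\pi/3]$ with $2\sin(\varphi/2)=g\beta/\alpha$. Let $\zeta=(\alpha/\beta)(1-e^{-i\varphi})$. Then $|\zeta|=g$ and $\arg\zeta\in[\pi/3,\pi/2)$.

Define a real-linear map $B:\mathbb C\to\mathbb R^3$ by

$$
B1=-e_1,\qquad B\zeta=g(e_1+e_2).
$$

It is injective, its range is $e_3^\perp$, and $\|B\|\lesssim1$. Set

$$
v=a\sqrt{g-2g^2}\,e_3,\qquad b_0=v-aB(1+\zeta),\qquad u=b_0+aB1=a\big(-g,\,-g,\,\sqrt{g-2g^2}\big).
$$

Then $\|u\|^2=a^2g$, and

$$
\langle b_0,u\rangle=\|u\|^2+a\langle e_1,u\rangle=0. \tag{12}
$$

Complete $n_0=-u/\|u\|$ to an orthonormal basis $n_0,n_1,n_2$, with coordinates $y_0,y_1,y_2$. Let $\nu=\varphi/(\eta\|u\|)$ and $b^j(y)=b_0+aB(e^{-i\nu y}c_j)$. The objectives are

$$
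f^j(x)=\int_0^{y_0}\langle b^j(y),n_0\rangle\,dy+\sum_{l=1}^2\langle b^j(y_0),n_l\rangle\frac{\sin(\nu y_l)}\nu .
$$

On the axis $y_1=y_2=0$, we have $\nabla f^j=b^j(y_0)$.

**Boundedness.** By (12), the integrand has no constant term. Hence $f^j$ equals $a/\nu$ times a trigonometric polynomial in $(\nu y_0,\nu y_1,\nu y_2)$ whose degree and coefficients are bounded by absolute constants. It follows that

$$
|f^j|\lesssim a/\nu,\qquad\|\nabla f^j\|\lesssim a,\qquad\|\nabla^2f^j\|\lesssim a\nu .
$$

Since $g\beta/\alpha\le\varphi\le2g\beta/\alpha$, we have $L\sqrt g/\theta\le a\nu\le2L\sqrt g/\theta$. Consequently

$$
a\le c_0H,\qquad a\nu\le2c_0L,\qquad \frac a\nu\le\frac{a^2\theta}{L\sqrt g}=\frac{c_0H^2}L .
$$

Assumption 1 therefore holds globally when $c_0$ is small enough.

**The trajectory.** Start at $x_1=-\eta u$. We show by induction that $x_k=-k\eta u$ and $\lambda_{k-1}=\lambda(e^{i(k-1)\varphi})$. At this point $\nu y_0=k\varphi$, so

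$$
J_k\lambda(t)=v+aB\big(e^{-ik\varphi}t-1-\zeta\big).
$$

The vector $v$ is orthogonal to the range of $B$. Hence the unique minimizer is $\hat t_k=(1+\zeta)e^{ik\varphi}$, which is feasible because $|\hat t_k-1|\le9/4$. By the definition of $\zeta$,

$$
\alpha e^{i(k-1)\varphi}+\beta(1+\zeta)e^{ik\varphi}=e^{ik\varphi}.
$$

Thus $\lambda_k=\lambda(e^{ik\varphi})$ and $J_k\lambda_k=u$, which completes the induction. At every step,

$$
\rho_k^2=\|v\|^2\ge\tfrac12a^2g=\tfrac12c_0^4H^2\min\{\theta^2,1/\theta\}. \qquad ∎
$$

### D.3 Proof of Theorem 3

Two elementary lower bounds remain. For both, take three identical objectives $f^i(z,w)=Lz^2/2$ and start at $0$. Put $p=Lz$, so that $\rho=|p|$.

First, give all three objectives the same noise $\pm\sigma e_1$, with a uniform sign. Whatever the weights, $p_{k+1}=(1-\eta L)p_k\mp\eta L\sigma$. Thus $|p_k|\le\sigma$, both assumptions hold, and $\mathbb Ep_k^2\to\eta L\sigma^2/(2-\eta L)$. Hence

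$$
\mathcal R\gtrsim\eta L\sigma^2. \tag{13}
$$

Second, let $\varsigma=\sigma/9$. At each step, independently draw a uniform index $I\in\{1,2,3\}$ and a uniform sign $\omega$. Give objective $I$ the noise $\varsigma(2,4\omega)$, and give the other two $\varsigma(-1,8\omega)$. Assumption 2 holds. By induction $|p_k|\le2\varsigma$, so Assumption 1 holds as well.

With $\mu=1-\lambda^I$,

$$
\|G_k\lambda\|^2=(p_k+2\varsigma-3\varsigma\mu)^2+16\varsigma^2(1+\mu)^2 .
$$

This is convex in $\mu$, with derivative at least $8\varsigma^2$ at $\mu=0$. So $\hat\lambda_k$ puts all its weight on $I$. It follows that $\mathbb E_kp_{k+1}=(1-\eta L)p_k-2\eta L\beta\varsigma$, and so $\mathbb Ep_k\to-2\beta\varsigma$. Hence

$$
\mathcal R\gtrsim\beta^2\sigma^2. \tag{14}
$$

For $\theta\le1$, Propositions 1 and 2 and (14) give $\mathcal R\gtrsim\beta^2\sigma^2+\alpha H\sigma+\theta^2H^2$. Moreover, $\beta^2\sigma^2+\alpha H\sigma\ge(\beta^2+\alpha)\sigma^2\ge\frac34\sigma^2$. This matches Theorem 2.

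For $\theta\ge1$, Proposition 2 and (13) give $\mathcal R\gtrsim H^2/\theta+\eta L\sigma^2$. Lemma 2 gives the matching bound $\mathcal R\le3\eta L\sigma^2+6\alpha H^2/\theta$. ∎
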